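\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\bz}{\boldsymbol{\beta}^0}
\newcommand{\bdl}{\boldsymbol{\widetilde\beta}^{DL}}
\newcommand{\bms}{\boldsymbol{\widehat\beta}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bTh}{\boldsymbol{\widehat\Theta}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\etavec}{\boldsymbol{\eta}_n}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\Sh}{\widehat{S}}
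\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\supp}{supp}

\title{A Short Proof of Asymptotic Normality for the Debiased Lasso After Sample Splitting in High Dimensional Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the procedure of Vazquez and Nan (2023) for high dimensional generalized linear models, in which the lasso chooses a submodel from one part of the sample and a debiased lasso fits it on the other part.
We give a short, self-contained proof of the screening property and of asymptotic normality, both for one split and for the average over many splits.
The only outside tools are Bernstein's inequality, nets of the sphere and the Berry--Esseen theorem.
The proof removes one of the original sparsity conditions and weakens the signal strength condition.
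For the average over all possible splits, the assumed invertibility of the sample Hessians must be made quantitative: inverses of norm up to $\exp(\sqrt n/2)$ are allowed, whereas a counterexample shows that invertibility alone is not enough.
No such amendment is needed for $B$ random splits with $B\to\infty$ and $\log B\le\sqrt n$.
\end{abstract}

\section{Introduction}

Genetic association studies often call for a confidence interval for one coefficient of a generalized linear model (GLM) that has more covariates than observations.
The lasso \citep{tib96} can fit such a model, but its bias stands in the way of inference.
One remedy is to correct it by a Newton step \citep{zz14,vdg14}.
Another is to select and estimate on separate subsamples and then combine many splits \citep{mmb09,whx20,fl21}; general limit theory for repeated splitting is given by \citet{fava25}.
\citet{vn23} combined the two remedies.
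Their main results state that the resulting estimator is asymptotically normal after one split and after averaging over splits.

Their argument has three layers.
First, screening is derived from two theorems of \citet{hz12}, whose conditions are checked using the compatibility bounds of \citet{vdgb09} and a sparse eigenvalue bound of \citet{lw12}.
Second, the expansion of the refitted estimator is taken from \citet{xnl23}, where it rests on further lasso error bounds and on a convergence rate for the inverse Hessian.
Third, the expansions are averaged over splits.
We replace the first two layers by direct arguments, in a form that also justifies the third.
No cone, compatibility constant or oracle inequality is used.
The components are as follows.

For model selection, we minimize the lasso objective over vectors with at most $k$ nonzero entries.
On such vectors the loss is locally strongly convex and smooth, so the minimizer is close to the truth and its gradient is small.
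A small gradient leaves the cap $k$ unreached, and therefore the minimizer is the lasso itself.
Counting active variables through the gradient is a device of \citet{zh08} and \citet{bc13}, and solving a restricted problem before certifying its solution is the pattern of \citet{wai09}.
The least squares lasso with a sparsity cap is studied under restricted isometry by \citet{zhang26}, who also describes algorithms that raise a cap until it is inactive.

For estimation, we multiply the Newton equation by a single vector that depends only on the selection subsample.
One variance calculation then bounds the remainder.
Because we do not bound it coordinate by coordinate, the condition $s_0\log(s_0)\sqrt{s_0/n}=o(1)$ of \citet{vn23} is not needed.

For multiple splitting, we show that the remainder tends to zero in mean, a property inherited by any average.
This follows by using the selection argument for a range of $k$ with one tuning parameter.
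That one tuning parameter serves all confidence levels, and so gives bounds in expectation, was observed for linear models by \citet{blt18}.
The averaged linear term is handled as in \citet{whx20} and \citet{vn23}.

One qualification is unavoidable.
The original proof treats the average of $\binom{n}{n_2}$ remainders, each $o_p(1)$, as $o_p(1)$, but a single nearly singular split can dominate that average.
If the Hessians are only assumed to be nonsingular, the statement for all splits is false (Proposition~\ref{prop}).
We prove it when their inverses have norm at most $e^{\sqrt n/2}$.
We also prove it with no added assumption when the split estimates are truncated at $\pm e^{\sqrt n}$, or when a diverging number, at most $e^{\sqrt n}$, of random splits is used.

\section{Methods}

We fix notation and then recall the estimators of \citet{vn23}.

\subsection{Notation}

Coordinates are indexed by $\{0,1,\ldots,p\}$, with $0$ for the intercept.
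A subscript $T$ selects a subvector or a principal submatrix.
We write $\|\cdot\|$ for the Euclidean or spectral norm, and call a vector $k$-sparse if it has at most $k$ nonzero entries.

The data $(y_i,\bx_i)$, $1\le i\le n$, are independent copies of a pair $(y,\bx)$ whose law may depend on $n$.
Given $\bx$, the response has density $\exp\{-\rho(y,\bx^T\bz)\}$ with respect to a fixed measure, where $\rho(y,t)=A(t)-yt$ and $A''$ is positive and continuous on $\mathbb R$.
A known dispersion parameter is absorbed by rescaling $y$ and $A$.
The scores $\bpsi_i=\{A'(\bx_i^T\bz)-y_i\}\bx_i$ have mean zero and covariance
\[
 \bSig=E\{A''(\bx^T\bz)\bx\bx^T\}.
\]
Put $S_0=\supp(\bz)$ and $s_0=|S_0|\ge1$.
Limits are taken as $n\to\infty$ with $p\to\infty$.

\subsection{The debiased lasso after single sample splitting}

Fix $q\in(0,1)$ and a prespecified, possibly empty, set $S$ with $|S|=\cO(s_0)$.
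A split divides the sample, independently of the data, into parts $\cD_1$ and $\cD_2$ of sizes $n_1=qn$ and $n_2=n-n_1$.
For $m=1,2$, let
\[
 L_m(\bb)=\frac1{n_m}\sum_{i\in\cD_m}\rho(y_i,\bx_i^T\bb),
 \qquad F_m(\bb)=L_m(\bb)+\lambda_m\|\bb\|_1 .
\]
Denote the gradient and Hessian of $L_m$ by $\bg_m$ and $\bH_m$, and put $\bxi_m=\bg_m(\bz)$.
The procedure has two steps.

\begin{enumerate}
\item Let $\bb_1$ minimize $F_1$, and set $\Sh=S\cup\supp(\bb_1)$.
\item Let $\bb_2$ minimize $F_2$ among vectors supported on $\Sh$. The debiased lasso $\bdl$ is zero outside $\Sh$, and
\[
 \bdl_{\Sh}=(\bb_2)_{\Sh}-\bTh\,\bg_2(\bb_2)_{\Sh},
 \qquad \bTh=\{\bH_2(\bb_2)_{\Sh}\}^{-1}.
\]
\end{enumerate}

Ties are broken by any measurable rule depending only on the minimization problem at hand.
An estimate that fails to exist is set to zero.

\subsection{The debiased lasso after multiple sample splitting}

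The multiple splitting estimator $\bms$ is the average of $\bdl$ over a collection of splits, and only its coordinates in $S$ are used.
The collection consists either of $B$ independent uniformly chosen splits, as in the algorithm of \citet{vn23}, or of all $\binom n{n_2}$ splits, as in their theory.
We write $E_*$ for the average over all splits with the data held fixed.

\section{Theoretical Results}

For a single split we use the following assumptions, in which the constants do not depend on $n$ and bounds on random quantities hold almost surely.

\begin{enumerate}
\item\label{a1} $\|\bx\|_\infty\le K$, and $E\exp\{(\bw^T\bx)^2/K^2\}\le2$ for every unit vector $\bw$.
\item\label{a2} The eigenvalues of $\bSig$ and of $E(\bx\bx^T)$ lie in $[2/M,M/2]$.
\item\label{a3} $A''$ is $c_{Lip}$-Lipschitz within a distance $\delta>0$ of $\bx^T\bz$. Moreover, $|A'(\bx^T\bz)-y|\le K_1$ and $A''(\bx^T\bz)\le K_2$.
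\item\label{a4} $|\bx^T\bz|\le K_3$.
\item\label{a5} $s_0\log p=o(\sqrt n)$, and $\min_{j\in S_0}|\beta^0_j|\ge C_*\sqrt{s_0\log(p)/n}$ for a sufficiently large constant $C_*$.
\end{enumerate}

The tuning parameters are nonrandom and satisfy
\begin{equation}\label{tuning}
 \Lambda_0\sqrt{\log(p)/n}\le\lambda_1\le\Lambda_1\sqrt{\log(p)/n},
 \qquad 0\le\lambda_2=\cO(\lambda_1),
\end{equation}
where $\Lambda_0$ is given in \ref{app1} and $\Lambda_1\ge\Lambda_0$ is any constant.
These are Assumptions 1--5 of \citet{vn23} with the constants named, except that they require the larger signal strength $s_0\sqrt{\log(p)/n}$.
Their proof likewise needs the constants in the signal strength and in $\lambda_1$ to be large enough.
The choice $\lambda_2=0$ is allowed here and gives the refitted maximum likelihood estimator.

For a unit vector $\ba$ supported on $\Sh$, let $\bu$ equal $(\bSig_{\Sh})^{-1}\ba_{\Sh}$ on $\Sh$ and zero elsewhere.
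Whatever model is selected, Assumption~\ref{a2} gives
\begin{equation}\label{ubounds}
 \|\bu\|\le M/2,\qquad \bu^T\bSig\bu=\ba^T\bu\ge 2/M .
\end{equation}
For multiple splitting, $\ba$ is a nonrandom unit vector supported on $S$, and $v_i$ is the indicator of $i\in\cD_2$.
The two remaining assumptions of \citet{vn23} are then the following.

\begin{enumerate}
\setcounter{enumi}{5}
\item\label{a6} With $h_i=\{E_*(v_i\bu)-(1-q)E_*\bu\}^T\bpsi_i$, we have $n^{-1/2}\sum_{i=1}^nh_i=o_p(1)$. Also, $\bH_2(\bb_2)_{\Sh}$ is invertible for every split.
\item\label{a7} $\|E_*\bu-\etavec\|_1=o_p(1/\sqrt{\log p})$ for some random vector $\etavec$ that has bounded entries and is independent of the data.
\end{enumerate}

The three theorems below are numbered as in \citet{vn23}, and \eqref{tuning} is in force in each.
They are proved in \ref{app1}, \ref{app2} and \ref{app3}.

\begin{theorem}\label{thm1}
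(Screening.)
Under Assumptions \ref{a1}--\ref{a5}, there is a constant $C$ such that, for large $n$,
\[
 P\{\supp(\bb_1)\supseteq S_0,\ |\supp(\bb_1)|\le Cs_0\}\ge1-p^{-s_0}.
\]
\end{theorem}

\begin{theorem}\label{thm2}
(Normal limit for one split.)
Under Assumptions \ref{a1}--\ref{a5}, $\bTh$ exists with probability tending to one.
For any unit vector $\ba$ supported on $\Sh$, possibly depending on $\cD_1$,
\[
 \frac{\sqrt{n_2}\,\ba^T(\bdl-\bz)}{(\ba_{\Sh}^T\bTh\ba_{\Sh})^{1/2}}\to N(0,1)
\]
in distribution.
\end{theorem}

\begin{theorem}\label{thm3}
(Normal limit for multiple splits.)
Let $\ba$ be a nonrandom unit vector supported on $S$.
Under Assumptions \ref{a1}--\ref{a7},
\[
 \frac{\sqrt n\,(\ba^T\bms-\ba^T\bz)}{(\etavec^T\bSig\etavec)^{1/2}}\to N(0,1)
\]
in distribution in each of the following cases:
\begin{enumerate}
\item[(i)] all splits are used, and each $\ba^T\bdl$ is truncated to $[-e^{\sqrt n},e^{\sqrt n}]$ before averaging;
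\item[(ii)] $B$ random splits are used without truncation, where $B\to\infty$ and $B\le e^{\sqrt n}$;
\item[(iii)] all splits are used without truncation, $\lambda_2$ has the same order as $\lambda_1$, and with probability tending to one all the inverses in Assumption~\ref{a6} have norm at most $e^{\sqrt n/2}$.
\end{enumerate}
\end{theorem}

The bound on the inverses in (iii) cannot simply be omitted, as we show in \ref{app4}.

\begin{proposition}\label{prop}
(Invertibility alone is insufficient.)
There are logistic models with $s_0=1$, $|S|=2$, $p=n^2$ and $\lambda_1=\lambda_2$ that satisfy \eqref{tuning} and Assumptions \ref{a1}--\ref{a7}, and for which the untruncated average over all splits has $|\ba^T(\bms-\bz)|\to\infty$ in probability.
\end{proposition}

\begin{thebibliography}{99}

\bibitem[Bellec et~al.(2018)]{blt18}
Bellec, P.~C., Lecu\'e, G., and Tsybakov, A.~B. (2018).
Slope meets Lasso: improved oracle bounds and optimality.
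\emph{Annals of Statistics}, 46:3603--3642.

\bibitem[Belloni and Chernozhukov(2013)]{bc13}
Belloni, A. and Chernozhukov, V. (2013).
Least squares after model selection in high-dimensional sparse models.
\emph{Bernoulli}, 19:521--547.

\bibitem[Fava(2025)]{fava25}
Fava, B. (2025).
Training and testing with multiple splits: a central limit theorem for split-sample estimators.
arXiv:2511.04957.

\bibitem[Fei and Li(2021)]{fl21}
Fei, Z. and Li, Y. (2021).
Estimation and inference for high dimensional generalized linear models: a splitting and smoothing approach.
\emph{Journal of Machine Learning Research}, 22(58):1--32.

\bibitem[Feller(1971)]{feller}
Feller, W. (1971).
\emph{An Introduction to Probability Theory and Its Applications}, volume~II, 2nd edition. Wiley.

\bibitem[Huang and Zhang(2012)]{hz12}
Huang, J. and Zhang, C.-H. (2012).
Estimation and selection via absolute penalized convex minimization and its multistage adaptive applications.
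\emph{Journal of Machine Learning Research}, 13:1839--1864.

\bibitem[Loh and Wainwright(2012)]{lw12}
Loh, P.-L. and Wainwright, M.~J. (2012).
High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity.
\emph{Annals of Statistics}, 40:1637--1664.

\bibitem[Meinshausen et~al.(2009)]{mmb09}
Meinshausen, N., Meier, L., and B\"uhlmann, P. (2009).
P-values for high-dimensional regression.
\emph{Journal of the American Statistical Association}, 104:1671--1681.

\bibitem[Tibshirani(1996)]{tib96}
Tibshirani, R. (1996).
Regression shrinkage and selection via the lasso.
\emph{Journal of the Royal Statistical Society, Series B}, 58:267--288.

\bibitem[Tibshirani(2013)]{tib13}
Tibshirani, R.~J. (2013).
The lasso problem and uniqueness.
\emph{Electronic Journal of Statistics}, 7:1456--1490.

\bibitem[van~de Geer and B\"uhlmann(2009)]{vdgb09}
van~de Geer, S. and B\"uhlmann, P. (2009).
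On the conditions used to prove oracle results for the Lasso.
\emph{Electronic Journal of Statistics}, 3:1360--1392.

\bibitem[van~de Geer et~al.(2014)]{vdg14}
van~de Geer, S., B\"uhlmann, P., Ritov, Y., and Dezeure, R. (2014).
On asymptotically optimal confidence regions and tests for high-dimensional models.
\emph{Annals of Statistics}, 42:1166--1202.

\bibitem[Vazquez and Nan(2023)]{vn23}
Vazquez, O. and Nan, B. (2023).
Debiased lasso after sample splitting for estimation and inference in high dimensional generalized linear models.
arXiv:2302.14218. All comparisons refer to this version.

\bibitem[Vershynin(2012)]{ver12}
Vershynin, R. (2012).
Introduction to the non-asymptotic analysis of random matrices.
In \emph{Compressed Sensing: Theory and Applications}, pages 210--268. Cambridge University Press.

\bibitem[Wainwright(2009)]{wai09}
Wainwright, M.~J. (2009).
Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso).
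\emph{IEEE Transactions on Information Theory}, 55:2183--2202.

\bibitem[Wang et~al.(2020)]{whx20}
Wang, J., He, X., and Xu, G. (2020).
Debiased inference on treatment effect in a high-dimensional model.
\emph{Journal of the American Statistical Association}, 115:442--454.

\bibitem[Xia et~al.(2023)]{xnl23}
Xia, L., Nan, B., and Li, Y. (2023).
Debiased lasso for generalized linear models with a diverging number of covariates.
\emph{Biometrics}, 79:344--357.

\bibitem[Zhang and Huang(2008)]{zh08}
Zhang, C.-H. and Huang, J. (2008).
The sparsity and bias of the Lasso selection in high-dimensional linear regression.
\emph{Annals of Statistics}, 36:1567--1594.

\bibitem[Zhang and Zhang(2014)]{zz14}
Zhang, C.-H. and Zhang, S.~S. (2014).
Confidence intervals for low dimensional parameters in high dimensional linear models.
\emph{Journal of the Royal Statistical Society, Series B}, 76:217--242.

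\bibitem[Zhang(2026)]{zhang26}
Zhang, R.~Y. (2026).
Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO.
arXiv:2608.29018.

\end{thebibliography}

\appendix
\renewcommand{\thesection}{Appendix \Alph{section}}

\section{Proof of Theorem 1: The lasso under a sparsity cap}\label{app1}

The proofs use three textbook facts.
For the first two see \citet[Section 5.2]{ver12}, and for the third see \citet[Section XVI.5]{feller}.
Here $\overline W$ is the mean of $\nu$ independent copies of $W$.

\begin{itemize}
\item \emph{Bernstein's inequality.} If $Ee^{|W|/L}\le2$, then $P(|\overline W-EW|>t)\le2e^{-c\nu t^2}$ for $0<t\le1$, where $c>0$ depends only on $L$.
\item \emph{Nets.} There is a set of at most $9^d$ unit vectors $\bw\in\mathbb R^d$ such that $\|\bb\|\le2\max_{\bw}|\bw^T\bb|$ and $\|\bH\|\le2\max_{\bw}|\bw^T\bH\bw|$ for all vectors $\bb$ and symmetric matrices $\bH$.
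\item \emph{The Berry--Esseen theorem.} If $EW=0$ and $EW^2=1$, the distribution function of $\sqrt\nu\,\overline W$ is uniformly within $3E|W|^3/\sqrt\nu$ of the standard normal one.
\end{itemize}

From now on $n$ is large.
All $\cO(\cdot)$ and $o(\cdot)$ bounds in the proofs of the theorems are nonrandom, and are uniform in $k$, in $\ba$ and in the split.
Put
\[
 r_k=\sqrt{\frac{k\log p}{n}},\qquad
 k_0=\big\lceil\max(\Lambda_1^2s_0,\ s_0+|S|)\big\rceil,\qquad
 N=\left\lceil\frac{2\sqrt n}{\log p}\right\rceil .
\]
Assumption~\ref{a5} gives $k_0=\cO(s_0)=o(N)$.
For $k\le N$ we have $r_k=\cO(n^{-1/4})$ and $\sqrt k\,r_k=\cO(1/\sqrt{\log p})$.

\begin{lemma}\label{lem1}
There is a constant $C_0$, depending only on $q,K,K_1,K_2$, such that for $1\le k\le N$ the event
\[
 \cE_k=\Big\{\|(\bxi_m)_T\|\le C_0r_k,\ \ \|\bH_m(\bz)_T-\bSig_T\|\le C_0r_k
 \ \text{ for } m=1,2\text{ and all }|T|\le3k\Big\}
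\]
has probability at least $1-p^{-k}$.
\end{lemma}

\begin{proof}
By Assumptions \ref{a1} and \ref{a3}, Bernstein's inequality applies to $\bw^T\bpsi_i$ and to $A''(\bx_i^T\bz)(\bw^T\bx_i)^2$, with the same constant for all unit vectors $\bw$.
It suffices to treat the sets $T$ of size $\min(3k,p+1)$, and we take a net for each of them.
A union bound with $t=C_0r_k/2$ gives, for some $c>0$,
\[
 P(\cE_k^c)\le8\{9(p+1)\}^{3k}\exp(-cC_0^2k\log p).
\]
This is at most $p^{-k}$ when $C_0$ is large enough.
\end{proof}

Set $C_1=2M(C_0+2)$ and $\Lambda_0=2(C_0+MC_1)$.
The next lemma is deterministic and treats both stages.
Its second part does not require $\Sh\supseteq S_0$.

\begin{lemma}\label{lem2}
Let $k_0\le k\le N$. On $\cE_k$:
\begin{enumerate}
\item[(a)] $\bb_1$ exists, has fewer than $k$ nonzero entries, and satisfies $\|\bb_1-\bz\|\le C_1r_k$;
\item[(b)] $\bb_2$ and $\bTh$ exist, $\|\bTh-(\bSig_{\Sh})^{-1}\|=o(1)$, and both $\bb_2$ and $\bdl$ are within $\cO(r_k)$ of $\bz$.
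\end{enumerate}
\end{lemma}

\begin{proof}
Write $r=r_k$ and $\cB=\{\bb:\|\bb-\bz\|_1\le(\log p)^{-1/4}\}$.
This convex set contains every point that differs from $\bz$ by a $3k$-sparse vector of norm $\cO(r)$, because $\sqrt k\,r=\cO(1/\sqrt{\log p})$.
All Taylor expansions below take place between such points.

On $\cB$ we have $\max_i|\bx_i^T(\bb-\bz)|=o(1)$.
Since $A''$ is bounded away from zero on $[-K_3,K_3]$, Assumption~\ref{a3} gives $A''(\bx_i^T\bb)=\{1+o(1)\}A''(\bx_i^T\bz)$ uniformly in $i$.
The same relation therefore holds between the quadratic forms of $\bH_m(\bb)$ and $\bH_m(\bz)$.
Thus, for $\bb\in\cB$ and $|T|\le3k$,
\begin{equation}\label{curv}
 \|\bH_m(\bb)_T-\bSig_T\|=o(1),\quad\text{and the eigenvalues of $\bH_m(\bb)_T$ lie in }[1/M,M].
\end{equation}
Integrating from $\bz$ to $\bb\in\cB$ gives
\begin{equation}\label{grad}
 \|\bg_m(\bb)_T\|\le C_0r+M\|\bb-\bz\|
 \quad\text{if }|T\cup\supp(\bb-\bz)|\le3k .
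\end{equation}

(a) Let $\bd$ be $2k$-sparse with $\|\bd\|=C_1r$.
Since $\|\bz+\bd\|_1-\|\bz\|_1\ge-\sqrt{s_0}\|\bd\|$ and $\lambda_1\sqrt{s_0}\le r$, Taylor's formula and \eqref{curv} yield
\[
 F_1(\bz+\bd)-F_1(\bz)\ge\|\bd\|\Big\{\frac{\|\bd\|}{2M}-C_0r-r\Big\}>0 .
\]
By convexity, the difference remains positive farther along the same ray.
Hence $F_1$ attains its minimum over the closed set of $k$-sparse vectors, which contains $\bz$, and every such minimizer $\bb$ has $\|\bb-\bz\|\le C_1r$.
Fix one of them. By \eqref{grad},
\[
 \|\bg_1(\bb)_T\|\le(C_0+MC_1)r\le\tfrac12\lambda_1\sqrt k
 \qquad\text{for all }|T|\le k .
\]
Consequently, $J=\{j:|\bg_1(\bb)_j|\ge\lambda_1\}$ has at most $k/4$ elements.

Changing a nonzero coordinate of $\bb$ preserves $k$-sparsity, so stationarity in that coordinate gives $\supp(\bb)\subseteq J$.
The cap is therefore not reached, and changing any one coordinate preserves $k$-sparsity.
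Optimality in each coordinate says that $-\bg_1(\bb)/\lambda_1$ is a subgradient of $\|\cdot\|_1$ at $\bb$.
Thus $\bb$ minimizes $F_1$ globally.
As $A$ is strictly convex, all global minimizers have the same linear predictors on $\cD_1$, hence the same gradient, and hence are supported on $J$ \citep[cf.][]{tib13}.
In particular $\bb_1$ is supported on $J$ and is one of the $k$-sparse minimizers, which proves (a).

(b) The vector $\bb_1$ is supported on $\Sh$, and $|\Sh\cup S_0|\le2k$.
For $\bd$ supported on $\Sh$ with $\bb_1+\bd\in\cB$,
\[
 F_2(\bb_1+\bd)-F_2(\bb_1)\ge\|\bd\|\Big\{\frac{\|\bd\|}{2M}-\|\bg_2(\bb_1)_{\Sh}\|-\lambda_2\sqrt{2k}\Big\}.
\]
Both subtracted terms are $\cO(r)$, by \eqref{grad} and \eqref{tuning}.
The ray argument in (a) shows that $\bb_2$ exists and is within $\cO(r)$ of $\bb_1$, and so of $\bz$.
The claims about $\bTh$ now follow from \eqref{curv}.
By \eqref{grad}, the Newton step has length at most $M\|\bg_2(\bb_2)_{\Sh}\|=\cO(r)$.
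\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
The event $\cE_{k_0}$ has probability at least $1-p^{-s_0}$.
On it, Lemma~\ref{lem2} gives $|\supp(\bb_1)|<k_0=\cO(s_0)$ and, for $C_*$ large enough,
\[
 \|\bb_1-\bz\|_\infty\le C_1r_{k_0}<\min_{j\in S_0}|\beta^0_j| .
\]
Hence $\supp(\bb_1)\supseteq S_0$ on $\cE_{k_0}$.
\end{proof}

A set $I$ of boundedly many coordinates, such as the intercept, may be left unpenalized.
It suffices to take $k_0\ge2|I|$ and to replace $J$ by $J\cup I$ in the last paragraph of the proof of (a).
Theorems \ref{thm1}, \ref{thm2} and \ref{thm3}(i)--(ii) then follow in the same way.

\section{Proof of Theorem 2: A linear expansion in mean}\label{app2}

Let $\ba$ be as in Theorem~\ref{thm2}, with $\ba=\bu=\boldsymbol 0$ if $\Sh$ is empty.
Put $\theta=\ba^T\bz$, and let $\widetilde\theta$ be $\ba^T\bdl$ truncated to $[-e^{\sqrt n},e^{\sqrt n}]$.
Assumptions \ref{a2} and \ref{a4} give $|\theta|\le\|\bz\|=\cO(1)$.
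By Lemma~\ref{lem2}, truncation therefore has no effect on any of the events $\cE_k$, $k_0\le k\le N$.
Since $\bu$ is a function of $\cD_1$, conditioning on $\cD_1$ gives
\begin{equation}\label{second}
 E(\sqrt n\,\bu^T\bxi_2)^2=(n/n_2)E(\bu^T\bSig\bu)=\cO(1).
\end{equation}

\begin{lemma}\label{lem3}
Under Assumptions \ref{a1}--\ref{a5}, the remainder $R=\sqrt n\,(\widetilde\theta-\theta+\bu^T\bxi_2)$ satisfies $E|R|=o(1)$.
\end{lemma}

\begin{proof}
First consider $\cE_{k_0}$, and write $r=r_{k_0}$.
Here $\Sh\supseteq S_0$, so $\bd=\bb_2-\bz$ and $\be=\bdl-\bz$ are supported on $\Sh$.
Both have norm $\cO(r)$.
With $\bH(t)=\bH_2(\bz+t\bd)$, the Newton equation multiplied by $\bu$ reads
\[
 \bu^T\bxi_2+\int_0^1\bu^T\bH(t)\bd\,dt+\bu^T\bH(1)(\be-\bd)=0 .
\]
Because $\bu^T\bSig\be=\ba^T\be=\widetilde\theta-\theta$, it follows that
\begin{equation}\label{identity}
 \frac{R}{\sqrt n}=\int_0^1\bu^T\{\bSig-\bH(t)\}\bd\,dt+\bu^T\{\bSig-\bH(1)\}(\be-\bd).
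\end{equation}
Let $\bQ=n_2^{-1}\sum_{i\in\cD_2}|\bu^T\bx_i|\,(\bx_i\bx_i^T)_{\Sh}$.
For $\bw$ supported on $\Sh$ and $0\le t\le1$, the definition of $\cE_{k_0}$, the Lipschitz condition and the Cauchy--Schwarz inequality give
\begin{align*}
 |\bu^T\{\bSig-\bH(t)\}\bw|
 &\le C_0r\|\bu\|\|\bw\|+\frac{c_{Lip}}{n_2}\sum_{i\in\cD_2}|\bu^T\bx_i|\,|\bx_i^T\bd|\,|\bx_i^T\bw|\\
 &\le\big(C_0r\|\bu\|+c_{Lip}\|\bQ\|\|\bd\|\big)\|\bw\| .
\end{align*}
Thus \eqref{identity} yields $|R|\le\cO(\sqrt n\,r^2)(1+\|\bQ\|)$ on $\cE_{k_0}$.

Condition on $\cD_1$ alone, and suppose that $|\Sh|\le2k_0$, as is the case on $\cE_{k_0}$.
The conditional mean of $\bQ$ has norm $\cO(1)$, because $E\{|\bu^T\bx|(\bw^T\bx)^2\}=\cO(1)$ for fixed $\bu$ and unit $\bw$, by H\"older's inequality and Assumption~\ref{a1}.
Each entry of $\bQ$ has conditional variance $\cO(1/n)$.
Bounding the centered matrix by its Frobenius norm, we obtain $E(\|\bQ\|\mid\cD_1)=\cO(1+k_0/\sqrt n)=\cO(1)$.
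Therefore
\[
 E(|R|;\,\cE_{k_0})=\cO(\sqrt n\,r^2)=\cO(s_0\log(p)/\sqrt n)=o(1).
\]

On $\cE_{k_0}^c$, the term $\sqrt n\,\bu^T\bxi_2$ contributes $\cO(p^{-1/2})$ to $E|R|$, by \eqref{second} and the Cauchy--Schwarz inequality.
For the other term, consider the first $k\in[k_0,N]$ for which $\cE_k$ holds.
A given $k>k_0$ is the first with probability at most $P(\cE_{k-1}^c)\le p^{1-k}$, and then $|\widetilde\theta-\theta|=\cO(r_k)$ by Lemma~\ref{lem2}.
There is no such $k$ with probability at most $p^{-N}\le e^{-2\sqrt n}$, and then $|\widetilde\theta-\theta|\le2e^{\sqrt n}$.
Hence
\[
 E(\sqrt n\,|\widetilde\theta-\theta|;\,\cE_{k_0}^c)
 \le\cO(1)\sum_{k\ge2}p^{1-k}\sqrt{k\log p}+2\sqrt n\,e^{-\sqrt n}=o(1).\qedhere
\]
\end{proof}

For every nonrandom $\bw\ne\boldsymbol 0$, Assumptions \ref{a1}--\ref{a3} give $E|\bw^T\bpsi_1|^3=\cO\{(\bw^T\bSig\bw)^{3/2}\}$.
With $\Phi$ the standard normal distribution function, the Berry--Esseen theorem therefore yields
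\begin{equation}\label{clt}
 \sup_{\bw\ne\boldsymbol 0}\ \sup_t\left|P\left\{\frac{\sum_{i=1}^\nu\bw^T\bpsi_i}{(\nu\,\bw^T\bSig\bw)^{1/2}}\le t\right\}-\Phi(t)\right|=\cO(\nu^{-1/2}).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm2}]
On $\cE_{k_0}$, whose probability tends to one, $\bTh$ exists and $\ba_{\Sh}^T\bTh\ba_{\Sh}=\bu^T\bSig\bu+o(1)$.
Lemma~\ref{lem3} gives $\sqrt{n_2}\,\ba^T(\bdl-\bz)=-\sqrt{n_2}\,\bu^T\bxi_2+o_p(1)$.
Apply \eqref{clt} conditionally on $\cD_1$ with $\bw=-\bu$, and conclude by \eqref{ubounds} and Slutsky's theorem.
\end{proof}

\section{Proof of Theorem 3: Averaging over splits}\label{app3}

\emph{Case (i).}
Lemma~\ref{lem3} holds uniformly over splits, so $E|E_*R|\le E(E_*|R|)=o(1)$. Thus
\[
 \sqrt n\,(E_*\widetilde\theta-\theta)=-\sqrt n\,E_*(\bu^T\bxi_2)+o_p(1).
\]
Put $\bxi=n^{-1}\sum_{i=1}^n\bpsi_i=q\bxi_1+(1-q)\bxi_2$.
As in \citet{vn23}, the definition of $h_i$ gives
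\[
 \sqrt n\,E_*(\bu^T\bxi_2)
 =\sqrt n\,\etavec^T\bxi+\sqrt n\,(E_*\bu-\etavec)^T\bxi+\frac1{(1-q)\sqrt n}\sum_{i=1}^nh_i .
\]
The last term is $o_p(1)$ by Assumption~\ref{a6}.
The middle term is $o_p(1)$ by Assumption~\ref{a7}, since $\sqrt n\|\bxi\|_\infty\le C_0\sqrt{\log p}$ on $\cE_1$.
By \eqref{ubounds} and Assumption~\ref{a7}, $\|\etavec\|\ge\ba^T\etavec\ge2/M-o_p(1)$.
Hence $\etavec^T\bSig\etavec$ is bounded away from zero with probability tending to one.
The result follows from \eqref{clt}, applied conditionally on $\etavec$ with $\bw=-\etavec$.

\medskip\noindent
\emph{Case (ii).}
The probability that truncation would alter any of the $B$ estimates is at most $BP(\cE_N^c)\le e^{-\sqrt n}$.
The average of the $B$ remainders is $o_p(1)$ by Lemma~\ref{lem3}.
Given the data, the $B$ values of $\sqrt n\,\bu^T\bxi_2$ are independent with mean $\sqrt n\,E_*(\bu^T\bxi_2)$.
By \eqref{second}, their average differs from this mean by a term with second moment $\cO(1/B)$.
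The estimator therefore has the same expansion as in case (i).

\medskip\noindent
\emph{Case (iii).}
It suffices to show that, with probability tending to one, truncation alters no split.
Let $t_i=\bx_i^T\bz$, and let $P'$ and $E'$ refer to a fresh response $y'$ drawn at $\bx_i$, with the data held fixed.
For every $t$,
\[
 e^{\rho(y_i,t)-\rho(y_i,t_i)}=E'e^{(t-t_i)(y'-y_i)}\ge\min\{P'(y'\ge y_i),\,P'(y'\le y_i)\}.
\]
Each tail probability is a p-value, so it falls below $n^{-2}$ with probability at most $n^{-2}$.
Also, $\rho(y_i,0)-\rho(y_i,t_i)=\cO(1)$ by Assumptions \ref{a3} and \ref{a4}.
Thus, with probability at least $1-2/n$, every split satisfies
\[
 \lambda_2\|\bb_2\|_1\le L_2(\boldsymbol 0)-L_2(\bb_2)\le2\log n+\cO(1).
\]
Optimality of $\bb_2$ gives $\|\bg_2(\bb_2)_{\Sh}\|_\infty\le\lambda_2$, and invertibility forces $|\Sh|\le n$.
With probability tending to one, therefore, all splits have
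\[
 \|\bdl\|\le\cO(\sqrt n\log n)+e^{\sqrt n/2}\sqrt n\,\lambda_2<e^{\sqrt n}.
\]
This completes the proof. \qed

\section{Further discussion of the invertibility assumption}\label{app4}

We prove Proposition~\ref{prop}, which is not used in the proofs above.
In the example, one covariate takes values on widely separated scales.
The split whose estimation subsample collects the smallest scales then outweighs all the others.

\medskip\noindent
\emph{The model.}
Let $n\ge6$ be a multiple of $3$, and take $q=1/3$, $p=n^2$ and $S=\{0,1\}$.
Let $\ba$ pick out coordinate $1$.
The response follows the logistic model with intercept $1$ and all slopes zero, so it is independent of $\bx$.
Take independent variables $U,x_2,\ldots,x_p$ uniform on $[-1,1]$ and $V$ uniform on $[-1,3]$, all independent of $y$, and put
\[
 x_1=Ue^{-\tau V^+},\qquad V^+=\max(V,0),
\]
where $\tau=\tau_n>0$ will be chosen last.
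The covariates $x_1,\ldots,x_p$ are independent, centered and bounded by one, with variances at least $1/12$.
Assumptions \ref{a1}--\ref{a5} therefore hold with constants free of $\tau$.
Let $\lambda_1=\lambda_2=\max(\Lambda_0,3)\sqrt{\log(p)/n}$.

Since $\bSig$ is diagonal, $\bu=\ba/\Sigma_{11}$ for every split.
Thus $h_i=0$, and Assumption~\ref{a7} holds with $\etavec=\bu$.
Break any ties for $\bb_1$ in favor of the smallest support.
Its active columns are then linearly independent, since otherwise one could move along a null vector until a coordinate vanished \citep[cf.][Lemma 14]{tib13}.
Hence $|\Sh|\le n_1+2\le n_2$.
Because $(x_1,\ldots,x_p)$ has a density, every square submatrix of the design is almost surely nonsingular.
So Assumption~\ref{a6} holds as well.

\medskip\noindent
\emph{An upper bound for every split.}
Fix $n$ and all the underlying random variables, and let $\tau\to\infty$.
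For a given split, put $z=\min_{i\in\cD_2}V_i^+$.
On $\cD_2$, column $1$ multiplied by $e^{\tau z}$ converges to the vector with entries $U_i\mathbf 1\{V_i^+=z\}$.
Almost surely this vector is nonconstant, and together with any $n_2-1$ of the other columns it forms a linearly independent set.
There are finitely many possible $\Sh$, so the least singular value of the rescaled design on $\Sh$ stays bounded away from zero.
Moreover $\|\bb_2\|_1\le(\log2)/\lambda_2$, so the weights $A''(\bx_i^T\bb_2)$ stay bounded away from zero.
The Newton step is therefore bounded in the rescaled coordinates.
In the original coordinates this means that, almost surely,
\begin{equation}\label{upper}
 \limsup_{\tau\to\infty}e^{-\tau z}|\ba^T\bdl|<\infty .
\end{equation}

\medskip\noindent
\emph{A lower bound for one split.}
Consider the split in which $\cD_2$ holds the $n_2$ largest $V_i$, and let $z^*$ be its value of $z$.
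Let $G$ be the event that these $V_i$ are all positive and that the corresponding responses are not all equal.
This event does not involve $\tau$, and $P(G)\to1$ because $P(V>0)=3/4>2/3$.
On $G$, every other split almost surely has $z<z^*$.

For each $\tau$, this split has $\Sh=\{0,1\}$ with probability at least $1-2p^{-1/2}$.
To see this, condition on all $(y_i,U_i,V_i)$ and minimize $F_1$ over vectors supported on $\{0,1\}$.
At that minimizer, each gradient coordinate $j\ge2$ is an average of $n_1$ independent centered variables bounded by one.
By Hoeffding's inequality, it reaches $\lambda_1$ in absolute value with probability at most $2e^{-n_1\lambda_1^2/2}\le2p^{-3/2}$.
If none of them does, the restricted minimizer is global, and all global minimizers vanish outside $\{0,1\}$ because they share its gradient.

Let $\zeta(\tau)$ be the debiased estimate of coordinate $1$ obtained by fitting the model $\{0,1\}$ on this $\cD_2$.
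On $G$ and for large $\tau$, we have $|\bg_2(\bb)_1|\le e^{-\tau z^*}<\lambda_2$ for all $\bb$, so the lasso slope is zero.
The fitted means and weights are then constant, and $\zeta(\tau)$ is the least squares slope of $y$ on $x_1$ divided by a weight of at most $1/4$.
Let $i^*$ be the index with $V_{i^*}=z^*$, and let $\bar y$ be the mean of the other responses in $\cD_2$.
The least squares slope times $e^{-\tau z^*}$ tends to $(y_{i^*}-\bar y)/U_{i^*}$.
Hence, almost surely on $G$,
\begin{equation}\label{lower}
 \liminf_{\tau\to\infty}e^{-\tau z^*}|\zeta(\tau)|\ge\frac{4|y_{i^*}-\bar y|}{|U_{i^*}|}>0 .
\end{equation}

\medskip\noindent
\emph{Conclusion.}
By \eqref{upper} and \eqref{lower}, almost surely on $G$, the difference between $|\zeta(\tau)|$ and the sum of the absolute estimates from all other splits tends to infinity with $\tau$.
We can therefore choose $\tau_n$ so large that this difference exceeds $n\binom n{n_2}$ with probability at least $P(G)-1/n$.
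Then
\[
 P(|\ba^T\bms|>n)\ge P(G)-1/n-2p^{-1/2}\to1,
\]
while $\ba^T\bz=0$. \qed

\end{document}
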